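# The Possibility of Strategy-proof Clustering by Lottery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner groups $n$ agents by their reported locations and gives each group a Pareto-efficient facility. Agents within distance $d$ must be grouped together, and an agent at distance at least $D$ from all others must be left alone. Perote-Peña and Perote showed that no deterministic method of this kind is strategy-proof for single-peaked preferences. We construct a random method that meets all these requirements with probability one. It is strategy-proof in expectation for single-peaked utilities whose slopes differ by at most a known factor $\kappa$, it uses only the reported peaks, and it has $D/d\le n^{O(\kappa)}$. The exponent is optimal up to a constant factor among methods that use only peaks, and among all methods when $\kappa\ge n$. Without a bound on $\kappa$, the impossibility extends to lotteries.

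**JEL classification numbers:** C44, D71, D82.

**Keywords:** clustering, strategy-proofness, single-peaked preferences, lotteries, random spanning forests.

## 1 Introduction

Suppose that a region is to be divided into districts, each served by its own facility, and that the planner knows where people live only from what they tell her. She sets herself three modest rules. Close neighbors belong to the same district. Someone who lives very far from everybody else gets a district of her own. No facility is placed where all its users would agree to move it. Perote-Peña and Perote (2003) proved that any deterministic method obeying these rules sometimes rewards a lie, whatever distances $d$ and $D$ are taken to mean "close" and "very far".

For a single facility, strategy-proof and efficient methods are well known: the median on a line (Moulin (1980)), or a randomly drawn dictator in any space (see Gibbard (1977)). Drawing a dictator in each district does not solve our problem, because a lie can change the districts. Fotakis and Patsilinakos (2021) show that it works for a fixed number of facilities on a line, provided that the population falls into well-separated groups and that other reports can be rejected. Fotakis and Tzamos (2013) obtain strategy-proof lotteries for arbitrary populations whose costs equal distance, by making an agent use any facility opened at her report. Their methods, however, may separate arbitrarily close neighbors. Keeping neighbors together *with certainty* is demanding, since it ties together whole chains of agents, which a single member can break by an arbitrarily small lie.

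In this note we show that lotteries can nevertheless satisfy all three rules, and we determine how large $D/d$ must then be. The answer depends on the ratio $\kappa$ between the steepest and the flattest slope of a utility function. Cost equal to distance is the case $\kappa=1$. For methods that use only reported locations, the best attainable ratio is
$$D/d=n^{\Theta(\kappa)}.$$
For each fixed $\kappa$, a polynomial ratio therefore suffices. To our knowledge, no strategy-proof method satisfying the three rules was previously known for any finite ratio, even for $\kappa=1$. In the other direction, the proof of Perote-Peña and Perote uses preferences with $\kappa$ of order $D/d$. We show that $\kappa$ of order $\log (D/d)$ already excludes every method, including random ones that ask for entire utility functions.

The construction draws a random rooted forest on the agents, with trees as clusters and roots as facilities. Several ingredients are borrowed. Such forests are studied by Chebotarev and Shamis (1997) and Avena and Gaudillière (2013), and are used for statistical clustering by Duan and Roy (2022). The deterrent, that a liar may be served at her false location, is the one in Fotakis and Tzamos (2013). Requiring strategy-proofness for a restricted set of utilities follows Mennle and Seuken (2021) and Lederer (2021). Our main estimate uses a weighted oscillation norm in the manner of Hairer and Mattingly (2008), with a comparison of jump rates akin to the couplings of Ollivier (2009). What is new is the choice of weights, and the proof that under them an agent's influence on her own lottery is outweighed by her chance of being a root. The next section contains the model, the construction and the lower bounds.

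## 2 The model and the results

There are $n\ge2$ agents. Locations are points of $\mathbb R^m$, $m\ge2$, with Euclidean norm $|\cdot|$. No constant below depends on $m$. We describe preferences by costs, that is, negatives of von Neumann–Morgenstern utilities, and write $t_+=\max\{t,0\}$.

**Definition 1** *Let $\kappa\ge1$. A cost $c:\mathbb R^m\to\mathbb R$ is **$\kappa$-regular** with **peak** $x$ if $c(x)=0$, $c$ is $\kappa$-Lipschitz, and*
$$c(x+te)-c(x+se)\ge t-s\quad\text{for all unit vectors } e \text{ and all } 0\le s\le t.$$

These are quantitative forms of the continuity and single-peakedness assumed by Perote-Peña and Perote. A regular cost need not be symmetric or convex. The *Euclidean cost* $|z-x|$ is $\kappa$-regular for every $\kappa$.

**Definition 2** *An **allocation method** assigns to each profile of $\kappa$-regular costs a lottery over outcomes. An outcome is a partition of the agents into clusters, with one facility location for each cluster. Each agent uses the facility of her cluster. The method is **peaks-only** if the lottery depends only on the reported peaks.*

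**Definition 3** *Let $0<d<D$. A method is **$(d,D)$-admissible** if, at every profile, the following hold with probability one:*

*(i). An agent whose peak is at distance at least $D$ from all other peaks forms a cluster by herself.*

*(ii). Two agents whose peaks are at distance at most $d$ are in the same cluster.*

*(iii). No location is strictly better than a cluster's facility for all members of that cluster.*

**Definition 4** *A method is **strategy-proof** if no agent, at any profile, can lower her expected cost by reporting another $\kappa$-regular cost.*

Conditions (i)–(iii) are those of Perote-Peña and Perote, imposed on the realized outcome. We begin with the positive result.

**Theorem 5** *There is an absolute constant $C$ such that, for all $n\ge2$, $\kappa\ge1$ and $d>0$, some anonymous, peaks-only method on $\kappa$-regular costs is strategy-proof and $(d,D)$-admissible with $D/d\le n^{C\kappa}$. Under this method, misreporting one's peak by a distance $\delta$ raises one's expected cost by at least $\delta/(4n)$.*

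**Proof.** By rescaling distances and costs we may take $d=1$.

**Step 1: the method.** Put
$$K=2n,\qquad \varepsilon=10^{-7}/\kappa,\qquad q_0=10^{-8}n^{-6},\qquad \theta=q_0/n,$$
and for $T\ge K$ define
$$r(T)=(T/K)^{\varepsilon}-1+1/\kappa,\qquad \omega(T)=\max\{r(T)^{-2},\theta\}.$$
Let $D$ solve $r(K+D)=\theta^{-1/2}$. Since $r(K+2)\le2/\kappa$, we have $D>2$. Also
$$D\le 2n\,(10^4n^{7/2}+1)^{10^7\kappa}\le n^{C\kappa}$$
with $C=2\cdot10^8$. We make no attempt to optimize constants.

Given reported peaks $x_1,\dots,x_n$, write $T_{jl}=K+|x_j-x_l|$. Draw $R$ uniformly from $[1,2]$. Independently, draw $q\ge q_0$ with density
$$\pi(q)=\tfrac23\,q_0^{2/3}q^{-5/3}.$$
Call a pair $j\ne l$ a *bond* if $|x_j-x_l|\le R$. For a parameter $B>0$, give each pair the weight
$$w_{jl}=\omega(T_{jl})-\theta+B\cdot\mathbf 1\{jl\text{ is a bond}\}.$$
A rooted spanning forest is a forest on the set of all agents with one marked root in each tree. Draw such a forest $F$ with probability proportional to
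$$q^{\text{number of trees of }F}\prod_{jl\in F}w_{jl}.$$
The clusters are the trees, and each facility is placed at the reported peak of the root. These probabilities are bounded rational functions of $B$, so they converge as $B\to\infty$. *Our method is this limit.*

In the limit only forests with the largest possible number of bonds survive. Such a forest connects every component of the graph of bonds, which gives (ii). All weights at an agent as in (i) vanish, which gives (i). Each facility is at the peak of one of its users, which gives (iii).

It remains to prove the bound $\delta/(4n)$. We prove it for every finite $B$, and it passes to the limit by bounded convergence.

**Step 2: basic facts.** The function $\omega$ is nonincreasing and $\sqrt\omega\le\kappa$. From $Tr'(T)\le\varepsilon(1+r(T))$ we get, also for one-sided derivatives,
$$T|\omega'(T)|\le2\varepsilon\bigl(1+\sqrt{\omega(T)}\bigr)\omega(T)\le\gamma\,\omega(T),\qquad\gamma=4\cdot10^{-7}.\tag{1}$$
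Hence for $K\le T\le T'$ we have $\omega(T)\le(T'/T)^\gamma\omega(T')$, and so
$$\omega(T)\le\frac{T'}{T}\,\omega(T'),\qquad T\bigl(\omega(T)-\omega(T')\bigr)\le\gamma\,(T'-T)\,\omega(T').\tag{2}$$

Let $L$ be the Laplacian, $(Lu)_j=\sum_{l\neq j}w_{jl}(u_j-u_l)$. Put $G=(qI+L)^{-1}$ and $P=qG$. The matrix-forest theorem (Chebotarev and Shamis (1997)) states that, for nonnegative symmetric weights and $q>0$, the entry $P_{jl}$ is the probability that the tree containing $j$ has root $l$.

Fix an agent $i$ for the rest of the proof, and write
$$p(q)=P_{ii},\qquad \Delta_k=G_{ii}-G_{ik},\qquad\omega_k=\omega(T_{ik}).$$
If $i$ is the root of $l$, then $i$ is her own root, so $0\le P_{li}\le p(q)$. Moreover $P$ is symmetric and stochastic, and $(qI+L)G=I$. Therefore
$$p(q)\ge\frac1n,\qquad 0\le\Delta_k\le G_{ii},\qquad\sum_{k\ne i}w_{ik}\Delta_k=1-p(q).\tag{3}$$
Suppose that the weights at $i$ change from $w_{ik}$ to $\tilde w_{ik}$. For a fixed vector $h$, let $u=Ph$ and $\tilde u=\tilde Ph$. The identity $\tilde G-G=-\tilde G(\tilde L-L)G$ gives
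$$\tilde u_i-u_i=\sum_{k\ne i}(\tilde w_{ik}-w_{ik})\,\tilde\Delta_k\,(u_k-u_i).\tag{4}$$

For $T\ge K$ define
$$\Lambda(T)=\sum_{l=1}^n\omega(\max\{T,T_{il}\}),\qquad f_q(T)=\Bigl(\frac q{q+\Lambda(T)}\Bigr)^{3/4}.$$
By (2), $f_q(T)$ is nondecreasing and $f_q(T)/T$ is nonincreasing. Thus, for $T\le T'$,
$$T'f_q(T')-Tf_q(T)\le2f_q(T')(T'-T).\tag{5}$$
Since $\Lambda(T_{ik})\ge\omega_k$, we also have
$$f_q(T_{ik})\le\sqrt{q/\omega_k}.\tag{6}$$
Finally, for any set $J$ of agents and any nonincreasing $\varphi\ge0$,
$$\sum_{l\in J}\omega_l\,\varphi(\Lambda(T_{il}))\le\int_0^{\sum_{l\in J}\omega_l}\varphi(S)\,dS.\tag{7}$$
To see this, list $J$ by decreasing $T_{il}$. Then $\Lambda(T_{il})$ is at least the partial sum of the $\omega$'s up to and including $l$.

**Step 3: comparing two agents' lotteries.** We claim that for every $q\ge q_0$, every agent $k$ and every vector $h$ with $|h_l|\le\max\{T_{il},T_{ik}\}$ for all $l$, the vector $u=Ph$ satisfies
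$$|u_i-u_k|\le128\,T_{ik}\,f_q(T_{ik}).\tag{8}$$
The bound does not depend on $B$, and it will hold for any set of bonds of length at most 2.

Write $f=f_q$. Join agents at distance at most 2, and call the connected components *blocks*. Each block has diameter at most $K$. Let $\tau_l$ be the maximum of $T_{ik}$ and of all $T_{il'}$ with $l'$ in the block of $l$. Then
$$\max\{T_{ik},T_{il}\}\le\tau_l\le\max\{T_{ik},T_{il}+K\},\qquad\tau_l-\tau_j\le T_{jl}.$$
Put $V_l=\tau_lf(\tau_l)$. This vector is constant on blocks, and by (5),
$$V_l-V_j\le2f(\tau_l)T_{jl}.\tag{9}$$

Let $A$ be the maximum of $(u_j-u_{j'})/(V_j+V_{j'})$, and fix a pair $j,j'$ attaining it. We may assume $A>0$. By maximality, for every $l$,
$$u_l-u_j\le A(V_l-V_j),\qquad u_{j'}-u_l\le A(V_l-V_{j'}).\tag{10}$$
The equation $(qI+L)u=qh$ gives
$$q(u_j-h_j)=\sum_{l\ne j} w_{jl}(u_l-u_j),\qquad q(h_{j'}-u_{j'})=\sum_{l\ne j'} w_{j'l}(u_{j'}-u_l).$$
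Bonds lie within blocks, so by (10) the terms containing $B$ are nonpositive. We drop them.

For every $l$, including $j$ and $j'$, set $\mu_l=\min\{\omega(T_{jl}),\omega(T_{j'l})\}$. Let $M=\sum_l\mu_l$ and $T=\max\{\tau_j,\tau_{j'}\}$. Split each remaining weight into the common part $\mu_l-\theta$ and an excess, apply (10) to the excess, and add the two relations. This yields
$$(q+M-n\theta)(u_j-u_{j'})\le2qT+A\sum_l\Bigl[(\omega(T_{jl})-\mu_l)(V_l-V_j)+(\omega(T_{j'l})-\mu_l)(V_l-V_{j'})\Bigr].$$
In each bracket at most one term is nonzero. By (9), (2) and $|x_j-x_{j'}|\le2T$, that term is at most $4\gamma T\mu_lf(\tau_l)$. On the left, $n\theta\le\min\{q,M\}$ and $u_j-u_{j'}\ge ATf(T)$. Dividing by $T$,
$$\tfrac12A(q+M)f(T)\le2q+4\gamma A\sum_l\mu_lf(\tau_l).\tag{11}$$

Both $T_{jl}$ and $T_{j'l}$ are at most $2\max\{T,T_{il}\}$, so $M\ge\Lambda(T)/2$ by (2). We divide the sum in (11) into two parts.

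If $T_{il}\le2T$, then $\tau_l\le3T$. These agents contribute at most $3Mf(T)$.

If $T_{il}>2T$, then $T_{jl}\ge T_{il}/2$ and $\tau_l\le2T_{il}$, so $\mu_lf(\tau_l)\le4\omega_lf(T_{il})$. By (7), these agents contribute at most
$$4\int_0^{\Lambda(T)}\Bigl(\frac q{q+S}\Bigr)^{3/4}dS\le16\,(q+\Lambda(T))f(T)\le32\,(q+M)f(T).$$

The sum is thus at most $35(q+M)f(T)$. Since $140\gamma<1/4$, inequality (11) gives
$$A\le\frac{8q}{(q+M)f(T)}\le\frac{16q}{(q+\Lambda(T))f(T)}\le16.$$
As $\tau_i,\tau_k\le2T_{ik}$, both $V_i$ and $V_k$ are at most $4T_{ik}f(T_{ik})$. This proves (8).

**Step 4: averaging over $q$.** We claim that, for fixed reports and fixed $R$,
$$\mathbb E_q\sum_{k\ne i}(1+\sqrt{\omega_k})\,\omega_k\Delta_kf_q(T_{ik})\le9217\;\mathbb E_q\,p(q).\tag{12}$$

Regard $G$ and $P$ as functions of their parameter. Since $G'(Q)=-G(Q)^2$ and $G(Q)\to0$ as $Q\to\infty$,
$$\Delta_k(q)=\int_q^\infty\bigl[(P(Q)^2)_{ii}-(P(Q)^2)_{ki}\bigr]\frac{dQ}{Q^2}.$$
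Apply (8), with parameter $Q$, to $h_l=T_{ik}P_{li}(Q)/p(Q)\in[0,T_{ik}]$. It shows that the bracket is at most $128\,p(Q)f_Q(T_{ik})$. By (7),
$$\sum_{k\ne i}\omega_kf_q(T_{ik})f_Q(T_{ik})\le\int_0^\infty(q/S)^{3/4}\min\{1,(Q/S)^{3/4}\}\,dS=6\,q^{3/4}Q^{1/4}.$$
Consequently
$$\sum_{k\ne i}\omega_k\Delta_kf_q(T_{ik})\le768\int_q^\infty q^{3/4}Q^{-7/4}p(Q)\,dQ.$$
The density was chosen so that $Q^{-7/4}\int_{q_0}^Qq^{3/4}\pi(q)\,dq\le12\,\pi(Q)$. Exchanging the order of integration, the expectation of the last sum is at most $9216\,\mathbb E_q\,p(q)$.

For the terms containing $\sqrt{\omega_k}$, note that (3) and $n\theta\le q$ give
$$\sum_{k\ne i}\omega_k\Delta_k\le1-p(q)+n\theta G_{ii}\le1.$$
By (6), these terms sum to at most $\sqrt q$. Since
$$\mathbb E\sqrt q=4\sqrt{q_0}=4\cdot10^{-4}n^{-3}\le1/n\le\mathbb E_q\,p(q),$$
inequality (12) follows.

**Step 5: lying is costly.** Let $i$ have true cost $c$ with peak $x$, and let her report move along $x_i(s)=x+se$, where $|e|=1$ and $0\le s\le\delta$. For fixed $q$ and $R$, her expected cost is
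$$\Phi(s)=\sum_lP_{il}\,c(x_l).$$
Let $u=P\,(c(x_l))_l$. Applying (8) to $h_l=(c(x_l)-c(x_i(s)))/\kappa$ gives
$$|u_k-u_i|\le128\,\kappa\,T_{ik}f_q(T_{ik}).\tag{13}$$
The function $\Phi$ is absolutely continuous except for finitely many jumps, which occur when a bond at $i$ appears or disappears.

Between jumps, (4) gives, for almost every $s$,
$$\Phi'(s)=p(q)\,\frac{d}{ds}c(x+se)+\sum_{k\ne i}\frac{d\omega_k}{ds}\,\Delta_k\,(u_k-u_i).$$
The first term is at least $p(q)$ by Definition 1. We bound the second using (1), (13) and (12), and obtain
$$\mathbb E_q\Phi'(s)\ge(1-256\cdot9217\,\varepsilon\kappa)\,\mathbb E_q\,p(q)\ge\frac3{4n}.$$

Now consider a jump caused by a bond $ik$, treating simultaneous changes one at a time. Apply (4) with the tilde denoting the weights that include this bond. By (3), $0\le B\tilde\Delta_k\le1$, so the jump has size at most $|u_k-u_i|$. Here $T_{ik}\le K+2\le3n$ and $\omega_k^{-1/2}\le r(K+2)\le2/\kappa$. By (13) and (6), the jump has size at most $768\,n\sqrt q$.

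The function $s\mapsto|x_i(s)-x_k|$ has at most two monotone pieces and total variation at most $\delta$. As $R$ is uniform on $[1,2]$, the bond $ik$ changes at most $\delta$ times in expectation. The number of changes is independent of $q$. The expected total size of all jumps is therefore at most
$$n\delta\cdot768\,n\cdot4\cdot10^{-4}n^{-3}\le\frac{\delta}{2n}.$$
Altogether,
$$\mathbb E[\Phi(\delta)-\Phi(0)]\ge\frac{3\delta}{4n}-\frac\delta{2n}=\frac\delta{4n}.\qquad\blacksquare$$

We turn to the lower bounds. The idea behind the two main ones is that, in a tight group, some agent is rarely served near her peak. As she walks away her chance of being so served must rise to one, and strategy-proofness limits how fast it can rise.

**Theorem 6** *Let a method on $\kappa$-regular costs be strategy-proof and $(d,D)$-admissible. Then:*

*(a). $D/d\ge(n+1)/2$.*

*(b). If the method is peaks-only, $D/d\ge n^{\kappa/2-4}$.*

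*(c). $D/d\ge\frac12k^{(\kappa-1)/24}$ for every integer $k$ with $2\le k\le n$ and $9k^2\le\kappa-1$.*

*(d). The method is not deterministic.*

**Proof.** Take $d=1$. We use (iii) in two ways. An agent who is alone is served at her reported peak. Also, if every reported cost is a strictly increasing function of the distance to its peak, each facility lies in the convex hull of its users' peaks, since otherwise projection onto that hull would benefit them all.

Agents not mentioned below have Euclidean costs, with peaks at distance at least $D$ from one another and from all peaks used in the argument. By (i), they are always alone.

**Part (a).** Place $n$ agents with Euclidean costs on a line at unit spacing. By (ii) they share a facility, so one of the two end agents has expected cost at least $(n-1)/2$. By reporting a point $D-1$ farther out she is alone, at cost $D-1$. Hence $D-1\ge(n-1)/2$.

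**Part (b).** We may assume $\kappa>8$. Put $\lambda=\kappa-2$. Place the peaks at $e_1/2,\dots,e_n/2$, where the $e_j$ are equally spaced unit vectors in a plane. All agents share a facility $Z$. The same lottery is used for Euclidean costs, so $Z$ lies in the disc of radius $1/2$. The caps $\{z\cdot e_j>\frac12\cos(\pi/n)\}$ of this disc are disjoint, so one of them, say that of agent $i$, has probability at most $1/n$.

Put
$$H(z)=z\cdot e_i-\tfrac12\cos(\pi/n),\qquad a=H(e_i/2)=\sin^2\frac{\pi}{2n}\ge n^{-2}.$$
For $s\ge a$, let $y_s$ be the multiple of $e_i$ with $H(y_s)=s$, and let $Z_s$ be the facility of $i$ when she reports the peak $y_s$. Define
$$F_s(v)=\Pr[H(Z_s)>v],\qquad g(s)=\frac1s\int_0^sF_s(v)\,dv.$$
Then $g(a)\le1/n$, while $g(a+D)=1$ by (i).

Let $\nu(z)=|z\cdot e_i|+|z-(z\cdot e_i)e_i|$. For $s<t$, the costs
$$\nu(z-y_s)+\lambda\min\{s,(s-H(z))_+\}\qquad\text{and}\qquad\nu(z-y_t)$$
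are $\kappa$-regular, with peaks $y_s$ and $y_t$. Neither type gains by imitating the other. Add these two inequalities and use
$$\nu(z-y_s)-\nu(z-y_t)=2\min\{t-s,(H(z)-s)_+\}-(t-s).$$
The result is
$$\lambda\int_0^s(F_t-F_s)\,dv\le2\int_s^t(F_t-F_s)\,dv\le2\int_s^tF_t\,dv.$$
Let $b=\frac1s\int_0^sF_t\,dv$. As $F_t$ is nonincreasing, $F_t\le b$ on $[s,t]$ and $g(t)\le b$. So $\lambda s(b-g(s))\le2(t-s)b$, and for $t-s\le\lambda s/2$,
$$g(s)\ge\Bigl(1-\frac{2(t-s)}{\lambda s}\Bigr)g(t).$$
Multiplying along ever finer partitions of $[a,a+D]$ gives $1/n\ge(1+D/a)^{-2/\lambda}$. Hence $n^{\lambda/2}\le1+n^2D\le n^3D$, which is (b).

**Part (c).** Put $\lambda=\kappa-1$ and $a=1/(2k)$. For $s\ge1/2$ and a unit vector $e$, define
$$b(s)=a+\frac{(s-\frac12)^2}{s},\qquad\beta_s(z)=\bigl(b(s)-(|z-se|-a)_+\bigr)_+,$$
$$U_s(z)=s+\tfrac12-|z-se|+\lambda\beta_s(z).$$
The utility $U_s$ corresponds to the cost $U_s(se)-U_s(z)$, which is $\kappa$-regular and strictly increasing in the distance to $se$.

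Give $k$ agents the utilities $U_{1/2}$, for $k$ equally spaced directions $e$ in a plane. They share a facility. Their functions $\beta_{1/2}$ are at most $a$ and vanish outside open balls of radius $1/k$. These balls are disjoint because $\sin(\pi/k)\ge2/k$. So for some agent the expectation of $\beta_{1/2}$ is at most $a/k$.

Fix this agent and her direction $e$. Let $Z_s$ be her facility when she reports $U_s$, and put
$$S(s)=\mathbb E\,U_s(Z_s),\qquad g(s)=\frac{S(s)}{\lambda b(s)}.$$
Then $g(\frac12)\le1/k+2k/\lambda$, while $g(D+\frac12)\ge1$ by (i).

We bound $S'$ by an envelope argument (compare Milgrom and Segal (2002)). Strategy-proofness says that $S(t)\ge\mathbb E\,U_t(Z_s)$ for all $s,t$. Since $U_t(z)$ is Lipschitz in $t$, uniformly in $z$, the function $S$ is Lipschitz. By Fatou's lemma, for almost every $s$,
$$S'(s)\le\mathbb E\,\limsup_{t\uparrow s}\frac{U_s(Z_s)-U_t(Z_s)}{s-t}.$$

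The point $Z_s$ lies in the convex hull of $se$ and the disc of radius $1/2$. On this hull $U_s\ge\lambda\beta_s\ge0$, so $\Pr[|Z_s-se|\le a]\le g(s)$. Seen from $se$, the hull lies in a cone of half-angle $\arcsin(1/(2s))$ about $-e$. Hence, for $z\ne se$ in the hull,
$$\frac{d}{dt}|z-te|\Big|_{t=s}\ge\sqrt{1-\frac1{4s^2}}\ge1-\frac1{4s^2}=b'(s)\ge0.$$
The upper limit above is therefore at most $1/(4s^2)$ when $|Z_s-se|>a$, and at most $2+\lambda b'(s)$ otherwise. Thus $S'\le1/(4s^2)+(2+\lambda b')g$, which gives
$$g'(s)\le\frac1{4\lambda as^2}+\frac{2g(s)}{\lambda b(s)}.$$
We have $b\ge a$ everywhere and $b(s)\ge s/4$ for $s\ge1$, so $\int_{1/2}^{D+1/2}ds/b(s)\le k+4\log(2D)$. By Gronwall's inequality,
$$1\le\Bigl(\frac1k+\frac{3k}\lambda\Bigr)\exp\Bigl(\frac2\lambda\bigl(k+4\log(2D)\bigr)\Bigr).$$
Since $\lambda\ge9k^2$ and $k\ge2$, the first factor is at most $4/(3k)\le k^{-1/2}$, and $k\le\lambda/18\le(\lambda/12)\log k$. It follows that $4\log(2D)\ge(\lambda/6)\log k$, which is (c).

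**Part (d).** Suppose that the method is deterministic, and that two agents with Euclidean costs, at distance $t>0$, share a facility. One of them has cost at least $t/2$. If she reports a point $t/4$ farther out, she cannot be left alone, since she would gain. So the two also share a facility at a profile where their distance is $5t/4$. Starting from $t=1$ and repeating, we contradict (i). ■

The two theorems together give the size of the ratio $D/d$.

**Corollary 7** *The infimum of $D/d$ over strategy-proof, admissible, peaks-only methods on $\kappa$-regular costs is $n^{\Theta(\kappa)}$, uniformly in $n\ge2$ and $\kappa\ge1$. When $\kappa\ge n$, the same holds without the restriction to peaks-only methods. If costs may be $\kappa$-regular for arbitrary $\kappa$, no admissible method, random or not, is strategy-proof.*

**Proof.** Theorem 5 gives the upper bounds. For the lower bounds take $d=1$. Theorem 6(a) gives $D\ge\sqrt n$ and $D\ge3/2$.

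For peaks-only methods, use $D\ge\sqrt n$ when $\kappa\le16$ and part (b) otherwise. In both cases $D\ge n^{\kappa/32}$.

For general methods with $\kappa\ge n$, the bound $D\ge\sqrt n$ suffices when $\kappa<37$. Otherwise $k=\min\{n,\lfloor\sqrt{\kappa-1}/3\rfloor\}$ satisfies $k\ge2$ and $k^7\ge n$. Part (c) then gives $D^3\ge2D\ge n^{(\kappa-1)/168}$.

For the last assertion, restrict the method to $\kappa$-regular costs, apply part (c) with $k=2$, and let $\kappa\to\infty$. ■

We leave open whether a method that asks for entire utility functions can improve on $n^{\Theta(\kappa)}$ when $n$ is much larger than $\kappa$.
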